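# On Positroids, Crossing Rank and the Solvability of Universal Matroid Base Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The universal matroid base problem asks for a base that minimizes a weighted sum of its sorted cost coefficients. The greedy algorithm solves it if the weights have one sign. For weights with several sign changes, Turner, Ehrgott and Hamacher gave an algorithm for uniform matroids whose running time is exponential in the number of changes.

We admit arbitrary weights and study the matroid together with the order of its costs. We introduce the *crossing rank* of an ordered matroid, which vanishes exactly for positroids. For every fixed bound on the crossing rank, we prove that the bases form a union of polynomially many sublattices of the Gale order, which can be computed from an independence oracle. Polynomially many minimum cuts then solve the problem, even under bounds on the number of chosen elements in given cost ranges. For classes closed under minors and multiples, the converse holds: if the crossing rank is unbounded, exponentially many sublattices are needed and the range-constrained problem is strongly NP-hard. Without range constraints, positroids form the largest tractable class closed under minors and two composition operations, unless P = NP.

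**Keywords** Matroids · Universal objective function · Positroids · Gale order · Minimum cuts · Complexity dichotomy

**Mathematics Subject Classification (2020)** 05B35 · 68Q25 · 90C27

## 1 Introduction

By a theorem of Gale [6], a greedy base of a matroid is optimal in every component of its sorted cost vector. Turner, Ehrgott and Hamacher [18] took this as the starting point for the *universal minimum matroid base problem* (Univ-MMBP)

$$\min_{B\in\mathcal B} f_\lambda(B):=\sum_{i=1}^r\lambda_i\,c_{(i)}(B). \tag{1}$$

Here $\mathcal B$ is the set of bases of a matroid of rank $r$ on $m$ elements, and $c_{(i)}(B)$ is the $i$th largest cost in $B$. They showed that the greedy algorithm is correct if the weights $\lambda_i$ have one sign. For weights with $p$ changes from plus to minus, they treated uniform matroids by solving up to $m^p$ subproblems.

We ask what makes uniform matroids special, and which other matroids admit *all* weight vectors. The answer depends on how the matroid is arranged along the order of its costs. We proceed as follows.

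In Section 2, we measure this arrangement by a new invariant, the crossing rank. It is zero for uniform matroids in every order. It is at most $2g$ for flow matroids whose terminals are ordered around one face of an orientable surface of genus $g$.

Section 3 deals with crossing rank zero, that is, with the positroids of Postnikov [16]. Combining their known polyhedral description with a known cut construction, we solve (1) for all weights by one minimum cut (Theorem 1). Every class that is closed under minors, insertions and splicing and contains a non-positroid is NP-hard (Theorem 2).

Section 4 contains the main result (Theorem 3). If the crossing rank is bounded by a constant, the bases can be covered in polynomial time by families of bases on each of which one minimum cut suffices. The algorithm uses only an independence oracle and also handles constraints on cost ranges.

In Section 5, we prove the converse for classes closed under minors and multiples (Theorem 4). Assuming P ≠ NP, this determines exactly on which of these classes the range-constrained problem is polynomial. Section 6 discusses the limits of the results.

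Matroid terminology follows Oxley [14].

## 2 Ordered Matroids and Their Crossing Rank

An *ordered matroid* $M$ is a matroid on $E=[m]:=\{1,\dots,m\}$ with the natural order. Minors inherit the order. We denote the rank function by $\rho$ and the base polytope by $P$, and we write $u(X):=\sum_{e\in X}u_e$. An instance of Univ-MMBP on $M$ consists of an independence oracle, rational costs $c(1)\ge\dots\ge c(m)$ and rational weights.

**Definition 1** The *profile* of an $r$-set $B$ is given by $x_p:=|B\cap[p]|$ for $p=0,\dots,m$. A *range constraint* is an inequality $x_q-x_p\le b$ with $b\in\mathbb Z$. A *cell* is the family of all $r$-sets satisfying a system of range constraints. *Range-constrained Univ-MMBP* is problem (1) restricted to the bases in a given cell.

A range constraint bounds, from above or below, the number of elements chosen from an interval of the cost order. Component-wise comparison of profiles is the *Gale order*. It makes the $r$-sets a lattice, and every cell is a sublattice. With $\Lambda(t):=\lambda_1+\dots+\lambda_t$ and $c(m+1):=0$, summation by parts gives

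$$f_\lambda(B)=\sum_{p=1}^m\bigl(c(p)-c(p+1)\bigr)\Lambda(x_p). \tag{2}$$

For a chain $\emptyset=S_0\subseteq\dots\subseteq S_q=E$ with *steps* $S_i\setminus S_{i-1}$, we call $\bigoplus_i(M|S_i)/S_{i-1}$ a *face* of $M$. These are the matroids of the faces of $P$ (see [1]). If $z$ lies in the relative interior of a face, then $e$ and $f$ belong to the same component of that face if and only if $z\pm\eta(1_e-1_f)\in P$ for small $\eta>0$.

For vectors $u,u'\in\mathbb R^E$ with disjoint supports and sum zero, let

$$\langle u,u'\rangle:=\sum_{e<f}u_eu'_f=\sum_f u([f])\,u'_f=-\langle u',u\rangle .$$

For two *chords* $1_e-1_f$ and $1_{e'}-1_{f'}$, this is $\pm1$ if their ends interlace, and $0$ otherwise.

**Definition 2** Colour every component of a face red or blue. A *red vector* is a linear combination of chords whose ends lie in one red component, and blue vectors are defined likewise. The *crossing rank* $\mathrm{cr}(M)$ is the largest rank of the form $\langle\cdot,\cdot\rangle$ between red and blue vectors, over all faces and colourings.

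*Example 1* A face of a uniform matroid has at most one component with more than one element, so the crossing rank is $0$. The direct sum of the parallel pairs $\{1,3\}$ and $\{2,4\}$ has crossing rank $1$. The isomorphic matroid with pairs $\{1,4\}$ and $\{2,3\}$ has crossing rank $0$.

A set $S$ cuts $E$ into maximal intervals inside $S$ and outside $S$, its *inner* and *outer runs*. Its *breakpoints* are the positions $p\in[m-1]$ at which the *sign* $\partial S(p):=1_S(p)-1_S(p+1)$ is non-zero. In terms of profiles, the rank inequality of $S$ reads

$$\partial S\cdot x\le\bar\rho(S):=\rho(S)-r\,1_S(m). \tag{3}$$

If $u$ is supported in $S$ and $u'$ outside $S$, then $\langle u,u'\rangle$ depends only on their sums over the runs. We say that $u$ *joins* the runs $I$ and $I'$ if it has sum $1$ on $I$, sum $-1$ on $I'$ and sum $0$ on every other run. If $I<I'$, then $\langle u,u'\rangle$ is the sum of $u'$ over the elements between $I$ and $I'$.

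**Definition 3** A set $S\ne\emptyset,E$ is *indecomposable* if neither $M|S$ nor $M/S$ has a separator that is the union of some, but not all, of the runs in its ground set.

If $S$ is decomposable, its inequality (3) is the sum of the inequalities of two sets $S',S''$ whose signed breakpoints partition those of $S$ into non-empty parts. For a separation $X',X''$ of $M|S$, take $X'$ and $X''$. For a separation of $M/S$, take $S\cup X'$ and $S\cup X''$.

**Lemma 1** *If $\mathrm{cr}(M)\le k$, every indecomposable set has at most $2k+2$ breakpoints. Every $r$-set that is not a base violates (3) for an indecomposable set.*

*Proof* Let $S$ be indecomposable with runs $I_0,\dots,I_l$. Colour $M|S$ red and $M/S$ blue. By indecomposability, $I_j$ and $I_{j+2}$ are joined by a vector $u_j$ of their colour. For even $i$ and odd $j$, we have $\langle u_i,u_j\rangle\neq0$ exactly if $|i-j|=1$. If $l\ge2k+3$, this yields a non-singular bidiagonal matrix of order $k+1$, a contradiction. For the second claim, take a violated inequality with fewest breakpoints. □

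The *$q$th multiple* of $M$ has $q$ consecutive copies of every element. A set is a base if its vector of copy counts lies in $qP$. This is the usual matroid associated with the polymatroid $q\rho$, and it models the choice of $q$ bases.

**Lemma 2**

*(a) Taking minors or multiples does not increase the crossing rank.*

*(b) Let a digraph with source $s$ be embedded in an orientable surface of genus $g$. Let the vertices $1,\dots,m$ lie in this order on the boundary of a disc whose interior avoids the digraph. Call $X\subseteq[m]$ independent if arc-disjoint paths lead from $s$ to its vertices. This matroid has crossing rank at most $2g$.*

*Proof* (a) A face of a minor is a face of $M$ with some loops and coloops removed. Now let $\zeta$ lie in the relative interior of a face of the $q$th multiple, and let $qz$ be its vector of sums over the copies. Two copies with fractional $\zeta$-value lie in one component if and only if their originals lie in one component of the smallest face containing $z$. Hence summing over the copies preserves red vectors, blue vectors and the form.

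(b) Realize a relative interior point of a face by a fractional flow. Two terminals with fractional value lie in one component of the face if and only if they lie in one strong component of the residual digraph. The ends of a red chord and the ends of a blue chord are therefore connected by two disjoint curves in the digraph. Close both curves by segments in the disc. Their algebraic intersection number is the value of the form, up to a global sign. The intersection form of the surface has rank $2g$. □

## 3 Crossing Rank Zero

Optimization over a cell is a known application of minimum cuts (see Picard [15], Hochbaum and Naor [8] and Ishikawa [9]).

**Lemma 3** *Any function $\sum_p\phi_p(x_p)$, and in particular $f_\lambda$, can be minimized over a cell by one minimum cut computation on $O(mr)$ nodes.*

*Proof* Let $y_{p,t}\in\{0,1\}$ indicate that $x_p\ge t$. It is a constant unless $0<p<m$ and $1\le t\le r$. The objective is affine in $y$. We have $y_{p,t+1}\le y_{p,t}$, and $x_q-x_p\le b$ means that $y_{q,t}\le y_{p,t-b}$ for all $t$. The conditions $0\le x_p-x_{p-1}\le1$ have the same form. This is a minimum-weight closure problem, which reduces to a minimum cut [15]. □

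A *positroid* is an ordered matroid represented by a real matrix whose maximal minors are non-negative. Lam and Postnikov [12, Theorem 2.1] and Ardila, Rincón and Williams [1] proved that $M$ is a positroid if and only if $P$ is described by bounds on the sums over intervals. The next lemma rephrases known characterizations (see also Blum [2], Rincón et al. [17] and Bonin [3]). We call a matroid on $[4]$ a *crossing* if its bases are $12,14,23,34$ and at most one of $13,24$.

**Lemma 4** *The following are equivalent: (a) $\mathrm{cr}(M)=0$; (b) the bases form a cell; (c) the bases form a sublattice; (d) no minor is a crossing; (e) $M$ is a positroid.*

*Proof* Lemma 1 gives (a) ⇒ (b), and (b) ⇒ (c) is clear. Property (c) passes to minors, and $13$ and $24$ are the join and meet of $14$ and $23$. Hence (c) ⇒ (d).

Suppose that (a) fails, and take a base $B$ of a face that shows this. The chords of the exchanges at $B$ within the face span the red and the blue vectors. So some red exchange pair interlaces a blue one. Fix all other elements as in $B$. The resulting minor has the bases $12,14,23,34$, which all belong to the face. If $13$ and $24$ were both bases, they would belong to the face as well. But the number of red elements is constant on the face. Hence (d) ⇒ (a).

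Finally, (b) ⇔ (e) follows from the theorem quoted above, because range constraints define integral polytopes. □

**Theorem 1** *On positroids, Univ-MMBP with arbitrary weights, with or without range constraints, is solvable by $m$ runs of the greedy algorithm and one minimum cut.*

*Proof* By Lemma 1, the bases are described by the inequalities (3) with at most two breakpoints. Greedy runs in the $m$ cyclic shifts of the order give their right-hand sides. Apply Lemma 3. □

This covers uniform matroids with any costs and lattice path matroids with costs that are monotone along the steps.

We now introduce two ways of composing ordered matroids. An *insertion* is a direct sum in which one ground set is placed as an interval anywhere in the order of the other. *Splicing* two consecutive elements keeps the bases that contain exactly one of them, provided there are any, and then removes both elements. The result is a matroid: add a point freely to the span of the two elements, contract it and delete them. Both operations preserve property (c), so they preserve positroids.

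**Theorem 2** *Let a class $\mathcal C$ of ordered matroids be given which*

- *is closed under minors, insertions and splicing, and*
- *contains a matroid that is not a positroid.*

*Then Univ-MMBP without range constraints is strongly NP-hard on $\mathcal C$.*

*Proof* The class contains a crossing, hence also a parallel pair and a coloop. Start with a direct sum $M_0$ of consecutive parallel pairs, and let $w(e)$ be the number of the pair containing $e$.

To swap neighbours $e<e'$, insert the crossing between them, splice $e$ with $1$ and $4$ with $e'$, and rename $3$ as $e$ and $2$ as $e'$. Every old base $B$ remains a base. The only new bases are the sets $B-e+e'$ if $24$ is a base of the crossing, and the sets $B-e'+e$ if $13$ is.

Every order that keeps the internal order of each pair can be reached by quadratically many swaps with $w(e)<w(e')$. On the bases of the resulting matroid, $w(B)$ deviates from its value on $M_0$ in one direction only. The deviation vanishes exactly on the bases of $M_0$. Independence can be tested by a disjoint-paths computation in the acyclic network of swaps.

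Take an instance of Exact Cover by 3-Sets [7], with one pair for each incidence of a point and a set. Order the first members of the pairs by points, followed by the second members ordered by sets. A base of $M_0$ selects an incidence if it contains the first member. It encodes an exact cover if and only if its profile equals $j$ after the $j$th point and is divisible by $3$ after every set. Penalize each failure of these conditions by $1$ and add the absolute deviation of $w(B)$. This gives a function $\sum_{0<p<m}\phi_p(x_p)$ whose minimum is zero if and only if an exact cover exists.

Finally, insert $m+1$ coloops before every element. Give the $p$th element and its coloops the cost $m-p$. By (2), $f_\lambda=\sum_{0<p<m}\Lambda((m+1)p+x_p)$. The argument determines $p$ and $x_p$, so $\Lambda$ can represent all $\phi_p$. All numbers are polynomially bounded. □

## 4 Bounded Crossing Rank

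Throughout this section, $\mathrm{cr}(M)\le k$ and $d:=2k+2$. All constants depend only on $k$.

By Lemma 1, there are only polynomially many ways in which an $r$-set can fail to be a base. We shall split a cell into at most $d$ cells, each of which excludes a constant fraction of the remaining ways.

### 4.1 Tight Sets

Fix $z\in P$. A set $S$ is *tight* if $z(S)=\rho(S)$. Tight sets are closed under union and intersection. Draw an arc $e\to f$ if every tight set containing $e$ contains $f$. Then a set is tight if and only if no arc leaves it. Two elements are *adjacent* if an arc connects them in either direction.

Let $S\subseteq T$ be tight. A set $X\subseteq T\setminus S$ is a separator of $(M|T)/S$ if and only if $\rho(S\cup X)+\rho(T\setminus X)=z(S)+z(T)$, that is, if $S\cup X$ and $T\setminus X$ are tight. Hence the components of $(M|T)/S$ are those of the adjacency graph on $T\setminus S$.

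A vector *lives in* $X$ if it is a linear combination of chords between adjacent elements of $X$. We obtain two rules.

**(R)** Colour the steps of a chain of tight sets. If the $u_s$ are combinations of vectors living in red steps and the $u'_t$ are combinations of vectors living in blue steps, then the matrix $(\langle u_s,u'_t\rangle)$ has rank at most $k$.

**(C)** If $S$ is tight and indecomposable, adjacency connects all its inner runs and also all its outer runs. Summing chords along a path of runs gives a vector that joins its ends.

**Lemma 5** *Let $A_1,\dots,A_n$ be distinct steps of a chain of tight sets. Suppose that a vector $u_t$ living in $A_t$ joins two inner runs $Y_t,Y'_t$ of $A_t$, where $Y_1<\dots<Y_n<Y'_1<\dots<Y'_n$. Then $n\le2k+1$.*

*Proof* We have $\langle u_s,u_t\rangle=1$ for $s<t$ and $-1$ for $s>t$. Colour $A_t$ by the parity of $t$. The square matrix $(\langle u_{2i-1},u_{2j}\rangle)$ has $1$ on and above the diagonal and $-1$ below it, so it is non-singular. Apply (R). □

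**Definition 4** A *box* consists of alternating signs $\sigma_1,\dots,\sigma_l$, where $1\le l\le d$, and intervals $J_1,\dots,J_l\subseteq[m-1]$ with $\max J_j\le\min J_{j+1}$. For $p\in\prod_jJ_j$, let $S(p)$ be the set with $\partial S(p)=\sum_j\sigma_j1_{p_j}$ that contains $m$ exactly if $\sigma_l=-1$. The box is *split* if $[l]$ can be partitioned into *groups* $G$, each a singleton or a pair with opposite signs, such that

$$\bar\rho(S(p))=\sum_Gh_G(p_G)$$

on the box for suitable functions $h_G$.

Call a chain $T_1\subseteq T_2\subseteq\cdots$ *parallel* if its members have the same sequence of $l$ signs, $1\le l\le d$, and if, for each $j$, their $j$th runs have a common element. Then the $j$th breakpoint moves monotonically in the direction of its sign, and different breakpoints move in separate regions. Any two members span a box, in which $J_j$ is the interval between their $j$th breakpoints.

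**Lemma 6** *In a parallel chain of $n_1:=2d^2(2k+1)+3$ tight sets, some $T_{t-1}$ and $T_{t+1}$ span a split box.*

*Proof* For even $t$, the step $T_{t+1}\setminus T_{t-1}$ consists of one possibly empty run $Y_j(t)$ for each breakpoint $j$. Link $j$ and $j'$ if $Y_j(t)$ and $Y_{j'}(t)$ contain adjacent elements. If the links form a matching between opposite signs, then $(M|T_{t+1})/T_{t-1}$ is a direct sum over the corresponding groups, and the box is split.

Otherwise, a path of one or two links connects two indices of the same sign. Their runs move in the same direction as $t$ grows. By Lemma 5, a given pair of indices occurs in this way for at most $2k+1$ values of $t$. □

Sets are *cross-free* if any two of them are nested, are disjoint or have union $E$. The next lemma is the structural core of the algorithm.

**Lemma 7** *There is a constant $n_2$ with the following property. Let $S_1,\dots,S_{n_2}$ be cross-free, tight and indecomposable sets, not necessarily distinct, each with a marked breakpoint. Then*

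*(a) some $S_t$ has exactly two breakpoints, or*

*(b) there are a parallel chain of tight sets $T_1,\dots,T_{n_1}$ and disjoint index sets $N_1,\dots,N_{n_1}$ such that every signed breakpoint of $T_i$ is taken from some $S_t$ with $t\in N_i$, and at least one of them is marked.*

*Proof* We repeatedly pass to subsequences, which can be kept as long as needed by choosing $n_2$ large. By Ramsey's theorem, we may assume the following:

- All sets have the same sequence of signs, with the mark in the same place.
- The relative order of the breakpoints of $S_s$ and $S_t$, including ties, is the same for all $s<t$.
- One of the relations $S_s\subseteq S_t$, $S_s\supseteq S_t$, $S_s\cap S_t=\emptyset$ and $S_s\cup S_t=E$ holds for all $s<t$.

The statement is invariant under reversing the sequence. It is also invariant under passing to complements, the dual matroid and the point $1_E-z$. So the sets may be assumed to be increasing or pairwise disjoint.

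For each $j$, the $j$th runs of the sets are either pairwise disjoint or pairwise intersecting. Call them *short* in the first case and *long* in the second. Long runs with the same number have a common element, and the first and last runs are long.

A *cluster* is a maximal sequence of consecutive short runs. Its runs share breakpoints, so they all move in the same direction as $t$ grows. Each increase of $t$ moves every run beyond its old position. After $d$ increases the whole cluster has therefore passed its old position, and by the uniformity of the relative order this happens after every single increase. Consequently, the long run *behind* a cluster of $S_t$ contains the corresponding clusters of all earlier sets. The long run *ahead* contains those of all later sets.

*Case 1: The sets are increasing.* If there is no cluster, the sets form a parallel chain and (b) holds. Suppose that there is a cluster.

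The run behind any cluster is inner, since otherwise an inner run of an earlier set would lie outside $S_t$. The run ahead is outer, since otherwise an outer run of a later set would lie inside $S_t$. In particular, all short runs of $S_t$ lie in $S_{t+1}\setminus S_{t-1}$.

Fix one cluster. Starting from the run behind, it begins with a short outer run $G_t$ followed by a short inner run $F_t$.

- Let $A_t$ be the union of the runs reachable from $F_t$ by paths of short inner runs. By (C), $A_t$ has adjacent elements in $S_t\setminus A_t$, and all of them lie in long runs. Let $a_t$ be one that enters the chain as late as possible.
- Define $D_t$ from $G_t$ in the same way, using short outer runs. Let $b_t\notin S_t\cup D_t$ be an element adjacent to $D_t$ that enters the chain as early as possible.

By Ramsey's theorem, we may assume that $a_t$ always lies in the run with the same number. We may also assume that each of the statements $a_t\in S_s$ and $b_s\in S_t$ holds either for all $s<t$ or for none. Renumber the sets $S_0,\dots,S_{n+1}$ with $n$ odd, and consider odd $t$ only.

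If $a_t\in S_0$, then all arcs leaving $A_t$ end in $S_0$, so $S_0\cup A_t$ is tight. In this case let $A:=\bigcup_tA_t$. Otherwise $a_t\in S_t\setminus S_{t-1}$, and we let $A:=\emptyset$.

If $b_t\notin S_{n+1}$, then all arcs entering $D_t$ start outside $S_{n+1}$, so $S_{n+1}\setminus D_t$ is tight. In this case let $D:=\bigcup_tD_t$. Otherwise $b_t\in S_{t+1}\setminus S_t$, and we let $D:=\emptyset$.

The sets $S'_i:=(S_i\cup A)\setminus D$, $0\le i\le n+1$, form a chain of tight sets. Colour $S'_0$ and the steps $S'_t\setminus S'_{t-1}$ with odd $t$ red, and all other steps blue. Then $A_t+a_t$ lies in one red step, and $D_t+b_t$ lies in one blue step. Choose $u_t$ living in $A_t+a_t$ that joins $F_t$ to the run of $a_t$. Choose $u'_t$ living in $D_t+b_t$ that joins $G_t$ to the run of $b_t$.

For $s<t$, the sums of $u_s$ over the runs of $S_t$ do not depend on $s$: the vector contributes $1$ to the run behind the cluster and $-1$ to the run of $a_t$. Hence $\langle u_s-u_1,u'_t\rangle=0$ for $3\le s<t$. On the other hand, for $t\ge3$ the vector $u_t-u_1$ joins the two neighbours of $G_t$, so $\langle u_t-u_1,u'_t\rangle=\pm1$. This triangular matrix contradicts (R) for large $n$.

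*Case 2: The sets are pairwise disjoint.* All inner runs are short. We shall use the following observation twice. If the sets $W_t$ are pairwise disjoint and $b_t\notin W_t$, we can retain a third of the indices so that no retained $b_t$ lies in a retained $W_s$. Indeed, a loopless digraph of outdegree at most one is 3-colourable.

Suppose that a cluster $X_t$ contains an outer run $G_t$. Follow a path of outer runs from $G_t$ until it first leaves $X_t$. This gives an element $b_t\notin X_t\cup S_t$ and a vector $u'_t$ living in $(X_t\setminus S_t)+b_t$ with $u'_t(G_t)=1$. The sets $X_t\cup S_t$ are pairwise disjoint, so we may assume that they contain no $b_s$. Colour the tight set $\bigcup_tS_t$ red and its complement blue. Let $u_s$ live in $S_s$ and join the two neighbours of $G_s$. Then $\langle u_s,u'_t\rangle=u'_t(G_s)$ is an identity matrix, contrary to (R).

Thus all outer runs are long, and different inner runs move in separate regions. Apply (C) and Lemma 5 to the chain of the unions $S_1\cup\dots\cup S_t$. It follows that no two inner runs move in the same direction. If there is only one inner run, (a) holds. Otherwise, after a possible reversal, $S_t=Y_t\cup Y'_t$ with

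$$Y_1<\dots<Y_n<Y'_n<\dots<Y'_1 .$$

For $s<t$, let $W_{st}$ be the union of the interval spanned by $Y_s,Y_t$ and the interval spanned by $Y'_t,Y'_s$. Let $G_{st}:=W_{st}\setminus(S_s\cup S_t)$. By Ramsey's theorem, $G_{st}$ has an adjacent element outside $W_{st}$ either for all $s<t$ or for none.

Suppose the former. For each of the disjoint sets $W_{2i-1,2i}$, take adjacent elements $g_i\in G_{2i-1,2i}$ and $b_i\notin W_{2i-1,2i}$. By the observation, we may assume that no $b_i$ lies in any of these sets. Colour the union of the retained $S_t$ red and its complement blue. Let $u_t$ live in $S_t$ and join $Y_t$ to $Y'_t$. At blue elements, the partial sums of $u_{2i-1}-u_{2i}$ equal $1$ on $G_{2i-1,2i}$ and $0$ elsewhere. So $(\langle u_{2i-1}-u_{2i},1_{g_j}-1_{b_j}\rangle)$ is an identity matrix, contrary to (R).

Hence no arc leaves $W_{st}$, and all these sets are tight. The first and fourth breakpoints of $W_{st}$ are those of $S_s$, and the second and third are those of $S_t$. So one of them is marked. The sets $W_{i,n+1-i}$, taken with decreasing $i\le n/2$, form the parallel chain required in (b). □

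### 4.2 Conflicts

**Definition 5** An *atom* $(p,\sigma,v)$ is the condition $\sigma x_p\ge v$, where $p\in[m-1]$, $\sigma=\pm1$ and $v$ is an integer with $|v|\le r$. A *conflict* consists of a set $S\ne\emptyset,E$ with at most $d$ breakpoints and one atom $(p,\partial S(p),v_p)$ for each breakpoint, such that $\sum_pv_p>\bar\rho(S)$. It is *alive* in a cell if some member of the cell satisfies all its atoms.

There are $m^{O(d)}$ conflicts. Whether a conflict is alive can be decided by a shortest path computation. By Lemma 1, a cell without alive conflicts contains only bases.

Call two atoms $(p,\sigma,v)$ and $(q,-\sigma,v')$ with $p\le q$ *incompatible* if they form a conflict, or if $p=q$ and $v+v'>0$.

**Lemma 8** *Let $K:=n_2d^3$ conflicts $C_1,\dots,C_K$ be given. Then*

*(a) two of their atoms are incompatible, or*

*(b) there are a set $N\subseteq[K]$ and a split box such that the ends of its intervals are positions of atoms of the $C_i$ with $i\in N$, and some set $S(p)$ of the box forms a conflict with atoms of the $C_i$ with $i\notin N$.*

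*Proof* Regard atoms of different $C_i$ as distinct. Choose $z\in P$ minimizing

$$\sum_a\max\{0,\ v_a-\sigma_az([p_a])\},$$

where the sum is over all their atoms. Call $a$ *strict* if $\sigma_az([p_a])<v_a$. By (3), every $C_i$ has a strict atom.

By the optimality conditions, there are multipliers $\gamma_a\in[0,1]$ such that $\gamma_a=1$ for strict atoms, $\gamma_a=0$ if $\sigma_az([p_a])>v_a$, and $z$ maximizes $\sum_pg_pz([p])$ over $P$ for $g:=\sum_a\gamma_a\sigma_a1_{p_a}$.

If a strict atom shares its position with an atom of opposite sign and positive multiplier, then (a) holds. Otherwise, decrease multipliers of non-strict atoms, keeping $g$ fixed, until the atoms with positive multiplier have one sign at each position.

The upper level sets of the weight function $e\mapsto\sum_{p\ge e}g_p$ are tight. They give a representation $g=\sum_S\beta_S\,\partial S$ with $\beta\ge0$, in which the sets $S\ne\emptyset,E$ are tight and their breakpoints have the signs of $g$. Among all such representations, first maximize $\sum_S\beta_S$ and then minimize $\sum_S\beta_S|S|(m-|S|)$.

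Every set that occurs is indecomposable, since otherwise it could be replaced by the sets $S',S''$ described after Definition 3. The sets are cross-free, since otherwise two of them could be replaced by their union and intersection. This is the uncrossing argument of Edmonds and Giles [4].

Label each breakpoint of such a set by an atom at that position with positive multiplier. Give the labelled set the weight $\beta_S\prod_a\gamma_a/|g_{p_a}|$, with the product over its labels. The labelled sets that use an atom $a$ then have total weight $\gamma_a$.

Hence those that use a strict atom have total weight at least $K/d=n_2d^2$. Those that share some $C_i$ with a given labelled set have total weight at most $d^2$. We can therefore choose $n_2$ labelled sets, each with a strict atom, that use pairwise disjoint sets of conflicts $C_i$. Mark a strict atom in each of them.

Any tight set with at most $d$ breakpoints that is labelled by atoms with positive multiplier, one of them strict, is a conflict. So Lemma 7(a) gives (a). In the case of Lemma 7(b), Lemma 6 gives a split box spanned by some $T_{t-1}$ and $T_{t+1}$, and $T_t$ is the conflict required in (b). □

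The following lemma is a simple instance of the density theorems known for pseudolines and curves (compare Fox, Pach and Tóth [5]).

**Lemma 9** *Let $F$ be a matrix in which the difference of any two rows is monotone and at least a fraction $\delta$ of the entries is non-negative. Then a non-negative submatrix with at least a fraction $\delta^4/20$ of all entries can be found in polynomial time.*

*Proof* Let $T:=\lceil4/\delta^2\rceil$. Repeat each column $T$ times and cut the columns into $T$ equal consecutive slabs. Choose rows $a,a^*$ and a column $b$ independently at random. By convexity, $F(a,b)\ge F(a^*,b)\ge0$ has probability at least $\delta^2/2$.

For fixed rows, the columns with $F(a,\cdot)\ge F(a^*,\cdot)$ form an initial or a final segment, which divides at most one slab. So, with probability at least $\delta^2/4$, we have $F(a^*,b)\ge0$ and row $a$ dominates row $a^*$ on the whole slab of $b$. For some $a^*$ and some slab, the pairs $(a,b)$ with this property make up at least a fraction $\delta^2/(4T)\ge\delta^4/20$ of all entries. They form a non-negative submatrix. □

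Let $Q_0$ be the cell defined by all inequalities (3) with at most two breakpoints.

**Lemma 10** *There is a constant $\varepsilon>0$ with the following property. Let $Q\subseteq Q_0$ be a cell whose set $\mathcal A$ of alive conflicts is non-empty. Then one can compute in polynomial time at most $d$ subcells of $Q$ which cover the bases in $Q$ and have at most $(1-\varepsilon)|\mathcal A|$ alive conflicts each.*

*Proof* Draw $C_1,\dots,C_K$ independently and uniformly from $\mathcal A$, and apply Lemma 8. Record the alternative that holds, the signs, the set $N$ and, for each atom used, the index of its conflict and its place in that conflict. There is a constant number of records, so one of them has probability at least a constant $\delta_0>0$.

If this record is of type (b), fix the conflicts with index in $N$ so that the conditional probability is still at least $\delta_0$. This fixes a split box.

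If it is of type (a), the two atoms come from different draws, because $Q\subseteq Q_0$. Let $p\le q$ be their positions. Sort the outcomes of the draw containing the first atom by $p$, and cut them into $T:=\lceil2/\delta_0\rceil$ slabs of equal probability, dividing outcomes if necessary. For a given $q$, at most one slab contains positions both $\le q$ and $>q$. Hence, for the largest position $\theta$ of some slab, the record occurs together with $p\le\theta\le q$ with probability at least $\delta_0/(2T)$. Take the box $[1,\theta]\times[\theta,m-1]$, which is split with one group.

In both cases we have a fixed split box and random atoms $(p_j,\sigma_j,v_j)$, each taken from a prescribed place of a prescribed draw. With probability at least a constant $\delta>0$, they fit the signs and intervals of the box and satisfy $\sum_jv_j>\bar\rho(S(p))$.

For a group $G$, let $\mu_G:=\sum_{j\in G}v_j-h_G(p_G)$ if its atoms exist and fit the box, and let $\mu_G:=-\infty$ otherwise. Let $\tau_G$ be the largest number with $\Pr[\mu_G\ge\tau_G]\ge\delta/d$. The probability that $\mu_G>\tau_G$ for some $G$ is less than $\delta$, whereas $\sum_G\mu_G>0$ has probability at least $\delta$. Therefore $\sum_G\tau_G>0$.

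It follows that, for the profile $x$ of any base, there is a group $G$ with

$$\sum_{j\in G}\sigma_jx_{p_j}-h_G(p_G)<\tau_G\qquad\text{for all }p_G\in\prod_{j\in G}J_j. \tag{4}$$

Otherwise, adding one failed inequality for each group would contradict (3). After rounding, (4) is a system of range constraints.

If the atoms of $G$ come from one draw, add (4) to $Q$. No conflict with $\mu_G\ge\tau_G$ is alive in this subcell, and these conflicts form at least a fraction $\delta/d$ of $\mathcal A$.

If they come from two draws, consider the matrix $\mu_G-\tau_G$. Its rows and columns are the conflicts whose first and second prescribed atom, respectively, fits the box, sorted by position. By submodularity of $\rho$, the difference of two rows is monotone. The matrix has at least $(\delta/d)|\mathcal A|^2$ non-negative entries. Lemma 9 gives a non-negative submatrix whose row set and column set each contain a constant fraction of $\mathcal A$.

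A profile satisfying (4) cannot satisfy both a row atom and a column atom of this submatrix. We therefore create two subcells: one in which all row atoms fail and one in which all column atoms fail.

Altogether there are at most $l\le d$ subcells. The box and the prescribed places range over polynomially many possibilities. Whether a box is split can be checked by evaluating $\bar\rho$ on it, and all probabilities can be computed by enumeration. □

### 4.3 The Algorithm

**Algorithm 1** Algorithm for Univ-MMBP with bounded crossing rank

**Input:** Ordered matroid with $\mathrm{cr}(M)\le k$, costs, weights and range constraints.

1. Let $\mathcal Q:=\{Q_0\}$.
2. **while** some $Q\in\mathcal Q$ has an alive conflict **do** replace $Q$ by the subcells from Lemma 10.
3. Add the given range constraints to each $Q\in\mathcal Q$ and minimize $f_\lambda$ over it by Lemma 3.

**Output:** The best base found, if any.

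**Theorem 3** *For every $k$ there is a constant $a(k)$ with the following property. Let*

- *an ordered matroid with $\mathrm{cr}(M)\le k$ be given by an independence oracle.*

*Then its set of bases is a union of $O(m^{a(k)})$ cells, which can be computed in polynomial time. Algorithm 1 solves Univ-MMBP with arbitrary weights, with or without range constraints, in polynomial time for fixed $k$.*

*Proof* The cells in $\mathcal Q$ always cover all bases. At termination, they contain nothing else. There are $m^{O(d)}$ conflicts, so the branching has depth $O(d\varepsilon^{-1}\log m)$. Since each cell has at most $d$ successors, the number of cells is polynomial. □

The cells depend only on the ordered matroid. The same list therefore serves all weights, all costs in the given order, and all further objectives covered by Lemma 3.

## 5 Unbounded Crossing Rank

**Theorem 4** *Let a class $\mathcal C$ of ordered matroids be given which*

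- *is closed under minors and multiples, and*
- *has unbounded crossing rank.*

*Then range-constrained Univ-MMBP is strongly NP-hard on $\mathcal C$. For infinitely many members of $\mathcal C$, every representation of the set of bases as a union of sublattices uses $2^{\Omega(m)}$ sublattices.*

*Proof* We extract a periodic pattern from $\mathcal C$, realize it by explicit members of $\mathcal C$, and encode a hard problem in them.

*Step 1: A periodic pattern.* Take a coloured face whose form has large rank, and a rational point $z$ in its relative interior. Define arcs as in Section 4.1. They form a preorder whose equivalence classes are the components of the face.

The matrix of red against blue chords has entries $0,\pm1$ and many distinct rows. Repeatedly choose a column that is not constant on the remaining rows, keep the rows with its most frequent value, and record the column together with one discarded row. This gives long sequences of red chords $\alpha_t$ and blue chords $\beta_t$ with $\langle\alpha_s,\beta_t\rangle\ne\langle\alpha_t,\beta_t\rangle$ for $s>t$.

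By Ramsey's theorem, we may assume that the order, the equalities and the arcs among the ends of $\alpha_s,\beta_s,\alpha_t,\beta_t$ are the same for all $s<t$. Then $\langle\alpha_s,\beta_t\rangle$ has one value for $s>t$ and another for $s=t$, so

$$\langle\alpha_{t+1}-\alpha_{t+2},\ \beta_t-\beta_{t+1}\rangle\ne0. \tag{5}$$

There are finitely many such patterns. Hence one of them occurs in $\mathcal C$ with sequences of every length, and we fix it. Given $n$, take $3n$ indices and renumber the ends of their chords as $E'=[m']$. The chords, colours and arcs on $E'$ can be computed from the pattern in polynomial time.

*Step 2: Explicit members of $\mathcal C$.* We have $0<z_e<1$ on $E'$. Take the $q$th multiple for a large $q$ with $qz$ integral. For $e\notin E'$, contract $qz_e$ copies and delete the others. For $e\in E'$, contract $qz_e-3$ copies, keep six and delete the others.

For large $q$, only the tight rank inequalities matter. We obtain $M_n\in\mathcal C$ on at most $72n$ elements. Its bases are the sets with $3+u_e$ copies of each $e\in E'$, where $u(E')=0$ and $u(S)\le0$ for every $S\subseteq E'$ without an arc to $E'\setminus S$. These vectors $u$ are the net outflows of non-negative flows on the arcs, so independence in $M_n$ is a flow problem.

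Put $y_p:=u([p])$. Bounds on the $y_p$ and on their differences are range constraints, and we impose $|y_p|\le1$. Give the copies of $p$ the cost $m'-p$. By (2),

$$f_\lambda=\sum_{0<p<m'}\Lambda(3p+y_p).$$

The argument determines $p$ and $y_p$. So every linear function of $y$ is a universal objective.

Let $V$ be the space of all $y$ for which $u$ has sum zero on every equivalence class. Every $y\in V$ with entries $0,\pm1$ comes from a base. The linear function

$$\pi(y):=-\sum_{e\in E'}u(\{f\in E':e\to f\})$$

takes non-negative integer values on bases and vanishes exactly on those with $y\in V$. Adding a polynomially large multiple of $\pi$ to the objective therefore restricts the problem to $V$.

*Step 3: Disjoint windows.* Each of the four sequences $(e_t)$ of chord ends is constant or strictly monotone. For $i\in[n]$ and each non-constant sequence, take the interval of $E'$ between $e_{3i-2}$ and $e_{3i}$. Let $Z_i$ be the union of these intervals. Let $W_i$ be the set of positions $p$ such that $p$ and $p+1$ lie in one of them.

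A chord end with index outside $\{3i-2,3i-1,3i\}$ compares in the same way with $e_{3i-2}$ and $e_{3i}$, so it does not lie in $Z_i$. Hence the $Z_i$ are pairwise disjoint. By uniformity and transitivity, an equivalence class that meets two of them contains all red or all blue elements of $E'$.

Let $V_i$ consist of the vectors of $V$ supported in $W_i$. It contains the partial sum vectors $y$ of $u:=\alpha_{3i-1}-\alpha_{3i}$ and $y'$ of $u':=\beta_{3i-2}-\beta_{3i-1}$. The increments of the component-wise product $yy'$ at the red elements add up to $\sum_eu_ey'_e=\langle u',u\rangle$. By (5),

$$yy'\notin V. \tag{6}$$

*Step 4a: The red elements or the blue elements form more than one class.* Then at most one class meets several $Z_i$. Suppose that a vector of $V$ is supported in $\bigcup_iW_i$. The increments of its restriction to $W_i$ sum to zero on every class except possibly that one, and they sum to zero in total. So the restriction lies in $V_i$.

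The space $V_i$ is a space of circulations: the nodes are the classes, and $p\in W_i$ is an arc from the class of $p$ to that of $p+1$. It is spanned by its non-zero vectors of minimal support, which can be scaled to have entries $0,\pm1$.

Suppose that each of these vectors has one sign. Then distinct minimal supports are disjoint. Otherwise, the difference of two overlapping $0/1$ vectors would contain a sign-conforming minimal vector, whose support would be a proper subset of one of theirs. So $V_i$ would be closed under component-wise products, contrary to (6).

Hence $V_i$ has a minimal vector $y^i$ with entry $1$ at some position $p_i$ and entry $-1$ at some position $q_i$. Impose $y_p=0$ outside the supports of the $y^i$, and $0\le y_{p_i}\le1$. The remaining integral vectors of $V$ are the vectors $\sum_i\xi_iy^i$ with $\xi\in\{0,1\}^n$. The range constraint $y_{p_i}-y_{q_j}\le1$ says that $\xi_i+\xi_j\le1$. Imposing it for all edges $ij$ of a graph and minimizing $-\sum_i\xi_i$ encodes Independent Set.

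*Step 4b: The red elements form one class $R$, and so do the blue elements.* Then $V=\{y:\partial R\cdot y=0\}$. By (6), every $W_i$ contains a breakpoint of $R$. So there are at least $\lfloor n/2\rfloor$ breakpoints of each sign.

For $s\le h\le n/2$, fix $y_p=1$ at $s$ negative breakpoints, allow $y_p\in\{0,1\}$ at $h$ positive ones, and fix $y_p=0$ elsewhere. The remaining vectors of $V$ correspond to the vectors $\xi\in\{0,1\}^h$ with $s$ ones.

We now use the reduction of Johnson and Niemi [11]. Assign a variable to every vertex and every edge of a graph. Bound each edge variable by the variables of its two ends, which is a range constraint, and let $s:=\kappa+\binom\kappa2$. At least $\binom\kappa2$ edge variables can equal $1$ if and only if the graph has a clique of size $\kappa$.

In both cases all numbers are polynomially bounded, which proves strong NP-hardness.

*Step 5: Sublattices.* Omit the constraints that depend on the graph, and consider two bases with different vectors $\xi$. If a sublattice consisting of bases contained both, their join and meet would be bases. Since $\pi$ is linear and non-negative on bases, the join would lie in $V$.

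In Step 4a, however, its restriction to some $W_i$ is the positive part of $y^i$, which is not in $V_i$. In Step 4b, it has more than $s$ ones. So every $\xi$ needs its own sublattice. With $h=\lfloor n/2\rfloor$ and $s=\lfloor h/2\rfloor$ in Step 4b, there are $2^{\Omega(n)}$ vectors $\xi$ in both cases. □

Theorems 3 and 4 combine to the following classification.

**Corollary 1** *For a class of ordered matroids closed under minors and multiples, (a) and (b) are equivalent. If P ≠ NP, they are also equivalent to (c).*

*(a) The crossing rank is bounded.*

*(b) The bases of every member form a union of polynomially many sublattices of the Gale order.*

*(c) Range-constrained Univ-MMBP with arbitrary weights is solvable in polynomial time.*

By Lemma 2(a), the matroids of crossing rank at most $k$ form such a class for every $k$.

## 6 Conclusions and Further Remarks

Weights of one sign allow a greedy solution on every matroid. We have shown that arbitrary weights allow a solution by minimum cuts whenever the crossing rank is bounded, with uniform matroids at the lowest level of this hierarchy. Two restrictions in the results are necessary.

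First, the exponent in Theorem 3 must grow with $k$. This follows from the matroid parity construction of Lovász [13] and Jensen and Korte [10]. Let $r=2k+2$, give the pair $\{2i-1,2i\}$ the cost $-i$, and let $\lambda=(1,-1,\dots,1,-1)$. Then $f_\lambda\ge0$, with equality exactly on the unions of $k+1$ pairs.

Removing any family of these unions from the bases of the uniform matroid leaves a matroid. So a deterministic algorithm needs $\binom{m/2}{k+1}$ independence queries in the worst case. A face of such a matroid has at most two non-singleton components. If it has two, they are separated by a removed union, which has at most $k+1$ inner runs. Hence the crossing rank is at most $k$. Our exponent comes from Ramsey's theorem and is far larger than this lower bound. We do not know whether time $m^{O(k+1)}$ is possible.

Second, the range constraints cannot be dropped from Theorem 4. Direct sums of two arbitrarily interleaved uniform matroids form a class that is closed under minors and multiples and has unbounded crossing rank. On this class, a dynamic program that counts the elements chosen from each summand minimizes (2). For the unconstrained problem, Theorem 2 gives a dichotomy under different closure assumptions. Its classification for all classes closed under minors and multiples remains open.
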